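\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Residual Weighting Is Asymptotically Complete for Learning Nonparametric Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual weighted learning (RWL) estimates an individualized treatment rule from residuals computed without the treatment labels. It leaves open which residuals are best, and whether some other use of the data could do better, when the main effect of the covariates is too complex to estimate consistently. We answer both questions for randomized trials with Gaussian or binary outcomes and weak treatment effects. The effects may range over a nonparametric class, provided that they vary little within strata, whose number may be almost linear in the sample size. The class of rules is arbitrary. Each method of computing residuals has an effective sample size in each stratum. For Gaussian outcomes this is the number of subjects minus the in-sample squared error of the fit. We prove that every method of computing residuals yields a learner with the regret of an oracle having those sample sizes. Conversely, every learner, of whatever form, yields residuals that account for its regret. Both statements hold with the exact leading constant and at every main effect, up to a shrinkage factor tending to one. They give a formula for the minimax regret over essentially any star-shaped class of main effects. They also show that one choice of residuals is optimal for all effect classes and all rule classes at once.
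\end{abstract}

\section{Introduction}
An individualized treatment rule (ITR) recommends a treatment from a patient's covariates. In a typical trial, the covariates explain much of the variation in outcomes under both treatments, while the treatment contrast is small. The optimal rule depends only on the contrast. The common part, or main effect, is a nuisance, but it largely determines how noisy the problem is.

Outcome weighted learning \citep{Zhao2012} searches for a rule directly and fits no model for the main effect. \citet{Zhou2017} showed that this is costly and proposed residual weighted learning (RWL). They regress the outcome on the covariates, leaving out the treatment, and use the residuals as classification weights. They stress that the fitted function matters in samples of realistic size, and suggest more elaborate fits when the treatment effect is weak. In their theory, however, the fit is a fixed function that enters an upper bound through a constant. That theory does not say what a given fit is worth, which fit is best, or whether reducing the outcomes to residuals loses information.

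Later work answers parts of these questions. \citet{ZhouKosorok2017} derive residuals from doubly robust estimation. \citet{Kitagawa2018} and \citet{Athey2021} bound the regret up to constant factors, the latter in terms of the efficient variance when the nuisance functions are estimated well enough. \citet{Hirano2009} obtain exact constants for regular problems at the $n^{-1/2}$ scale. For inconsistent fits, \citet{Wager2016} and \citet{Katsevich2022} express the precision of particular estimators and tests through prediction error, and \citet{Celentano2023} construct debiased estimators in linear models. \citet{Hu2026} give structure-agnostic minimax rates for partially linear models, and \citet{Sudijono2026} give sharp minimax results for average effects with bounded outcomes. To our knowledge, no existing result identifies the best possible regret when the main effect cannot be learned and the treatment effect is nonparametric.

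In this article we identify it. For Gaussian outcomes with unit variance, the answer is as follows. \emph{Each stratum of the trial loses as many subjects as the total squared error of the main-effect fit in that stratum. Nothing else is lost, and no learner can avoid this loss.}

For one scalar effect and one prior on the main effect, this is suggested by the identity of \citet{Brown1971} between Fisher information and Bayes risk. The difficulty lies in nonparametric effects. The relevant alternatives are then not contiguous, so local asymptotic normality does not apply. We instead compare the trial with a Gaussian experiment up to a Kullback--Leibler error that may diverge, and we prove that an error of this size does not change the regret.

The contributions are these. (1) We convert any method of computing residuals, with no stability condition on it, into a learner whose regret is given by its effective sample sizes. (2) We prove the converse for all learners. Residual weighted learners therefore form an asymptotically complete class. This is a quantitative counterpart of the theorem of \citet{Klaassen1987} that efficient estimation requires an estimable influence function. (3) We obtain the minimax regret, and residuals that attain it for every effect class and rule class.

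Several ingredients are borrowed. Residuals computed without treatment labels are standard in randomization inference \citep{Rosenbaum2002}. Our proofs use the blowing-up method \citep{Ahlswede1976}, data fission \citep{Leiner2025}, the patching of predictors across subgroups \citep{Globus2022,Tosh2022}, and a variant of the pinning argument of \citet{Montanari2008}.

Section 2 describes the setting. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. The proofs are in the Appendix.

\section{Methodology}
\subsection{The trial}
The covariates $x_1,\dots,x_n\in\mathcal X$ are fixed. The treatments $A_i$ are independent and uniform on $\{-1,1\}$. Given the treatments, the outcomes are independent with
\[
\E(R_i\mid A)=\mu_i+A_i\,\delta(x_i).
\]
The main effect $\mu$ belongs to a set $\G\subset\mathbb R^n$, and the treatment effect $\delta$ belongs to a class $\Delta$ of functions. We treat two types of outcome.
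\begin{itemize}
\item \emph{Gaussian}: $R_i$ is normal with known variance, taken to be one.
\item \emph{Binary}: $R_i\in\{-1,1\}$, and $|\mu_i|\le\mu_{\max}<1$ on $\G$.
\end{itemize}
We write $P_\mu$ and $\E_\mu$ for the law of $R$ and its expectation when $\delta=0$.

Let $\mathcal D$ be a class of rules $d:\mathcal X\to\{-1,1\}$, and let $\nu$ be the covariate distribution of future patients. The regret of $d$ is its loss in value,
\[
\ell(\delta,d)=\max_{d'\in\mathcal D}\int\delta d'\,\mathrm d\nu-\int\delta d\,\mathrm d\nu .
\]
To avoid questions of measurability we take $\mathcal D$ finite, with no bound on its size. A \emph{learner} $\hat d$ is any randomized map from $(R,A)$ to $\mathcal D$. Its regret at the main effect $\mu$ is
\[
\Reg(\hat d,\mu)=\sup_{\delta\in\Delta}\E_{\mu,\delta}\,\ell(\delta,\hat d).
\]

The covariate space is divided into strata $\mathcal X_1,\dots,\mathcal X_m$. Let $S_j=\{i:x_i\in\mathcal X_j\}$, $n_j=|S_j|$ and $\ip{y}{z}_j=\sum_{i\in S_j}y_iz_i$. Let $\delta_j$ be the average of $\delta(x_i)$ over $S_j$. The strata serve to resolve the treatment effect. The main effect need not be related to them.

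\subsection{Residual rules and effective sample sizes}
The \emph{ideal residual} $e=e(R,\mu)$ is the score for the mean:
\[
e_i=R_i-\mu_i\quad\text{(Gaussian)},\qquad e_i=\frac{R_i-\mu_i}{1-\mu_i^2}=\frac{R_i}{1+\mu_iR_i}\quad\text{(binary)}.
\]
A \emph{residual rule} $\psi$ is any randomized map from $R$ to $\mathbb R^n$. It may use all outcomes and covariates, but not the treatments. Its \emph{gain} in stratum $j$ is
\[
G_j(\psi,e)=2\ip{\psi}{e}_j-\ip{\psi}{\psi}_j=\sum_{i\in S_j}\big\{e_i^2-(\psi_i-e_i)^2\big\}.
\]
For Gaussian outcomes we can write $\psi=R-\hat\mu$, and then
\begin{equation}\label{eq:df}
\E_\mu G_j(\psi,e)=n_j-\sum_{i\in S_j}\E_\mu(\hat\mu_i-\mu_i)^2 .
\end{equation}

Put $U_j=\ip{\psi}{A}_j$. If a rule $d$ equals $d_j$ on $\mathcal X_j$, the empirical risk of \citet{Zhou2017} is
\[
\frac2n\sum_i\psi_i\,\mathbb I\{A_i\ne d(x_i)\}=\frac1n\sum_i\psi_i-\frac1n\sum_jd_jU_j .
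\]
Accordingly, we call a learner \emph{residual weighted} if it uses the treatment labels only through $U_1,\dots,U_m$ for some residual rule.

All objects may depend on $n$. A set is \emph{star-shaped} if it is closed under multiplication by numbers in $[0,1]$. We assume throughout that the following hold for sequences $0<\beta\le\gamma\to0$ and constants $c_0,C_0>0$.
\begin{itemize}
\item[(C1)] $\Delta$ is star-shaped. Each $\delta\in\Delta$ satisfies $|\delta|\le\beta$ and varies by at most $\gamma\beta$ on each stratum.
\item[(C2)] $n_j\ge1/(\gamma\beta)$ and $\nu(\mathcal X_j)\le C_0n_j/n$ for all $j$.
\item[(C3)] $\G$ is star-shaped, and some residual rule $\psi^0$ has $\E_\mu G_j(\psi^0,e)\ge c_0n_j$ for all $j$ and all $\mu\in\G$.
\end{itemize}
We take $C_0$ large enough that $\E_\mu e_i^2\le C_0$.

The effect size $\beta$ may tend to zero arbitrarily slowly. A stratum may have far fewer than the $\beta^{-2}$ subjects needed to detect its own effect. Condition (C3) only excludes strata in which the main effect hides the treatment almost completely. It holds for the whole cube $\G=[-\mu_{\max},\mu_{\max}]^n$, with $\psi^0=R/(1+\mu_{\max}^2)$ for Gaussian outcomes and $\psi^0=R$ for binary outcomes.

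The \emph{effective sample sizes} of $\psi$ at $\mu$ are
\begin{equation}\label{eq:N}
N_j(\psi,\mu)=\max\big\{\E_\mu G_j(\psi,e),\ c_0n_j\big\}.
\end{equation}
The floor records what (C3) already guarantees. The vector $N(\psi,\mu)$ lies in $\K=\prod_j[c_0n_j,C_0n_j]$.

\subsection{The oracle problem}
For $N\in[0,\infty)^m$, let $\mathcal E(N)$ be the experiment with independent observations $\Nor(\delta_j,1/N_j)$, $j\le m$. Nothing is observed in a stratum with $N_j=0$. This describes a Gaussian trial with a known main effect and $N_j$ subjects in stratum $j$. Its minimax regret is
\[
\rho(N)=\inf_{\hat d}\sup_{\delta\in\Delta}\E^{\mathcal E(N)}_\delta\,\ell(\delta,\hat d).
\]
The function $\rho$ is nonincreasing in each coordinate. It depends on $\Delta$ and $\mathcal D$ but not on the main effect, whereas $N(\psi,\mu)$ involves neither $\Delta$ nor $\mathcal D$.

\section{Theoretical Properties}
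Below, $c\le1$ is a number that depends only on $\gamma$ and the type of outcome, and $c\to1$. Each $o(\cdot)$ term is uniform in everything except $\gamma$, $c_0$ and $C_0$. Regrets lie in $[0,2\beta]$. The results therefore determine the leading constant whenever the oracle regret is of order $\beta$, as in Section 4.

\subsection{From residuals to treatment rules}
\begin{theorem}\label{thm:upper}
For every residual rule $\psi$ there is a residual weighted learner $\hat d$ such that
\[
\Reg(\hat d,\mu)\le\rho\big(N(\psi,c\mu)\big)+o(\beta)\qquad\text{for all }\mu\in\G .
\]
\end{theorem}
The rule $\psi$ may be inconsistent or discontinuous, and it may fit each outcome using that same outcome. Its loss need not concentrate. The learner first replaces $\psi$ by a stabilized version, and only the expected gains of $\psi$ matter.

\subsection{From treatment rules to residuals}
The converse is the main result.
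\begin{theorem}\label{thm:lower}
For every learner $\hat d$ there is a residual rule $\psi$ such that
\[
\rho\big(N(\psi,\mu)\big)\le\Reg(\hat d,c\mu)+o(\beta)\qquad\text{for all }\mu\in\G .
\]
For this rule, the floor in (\ref{eq:N}) changes $\sum_jN_j(\psi,\mu)$ by $o(n)$.
\end{theorem}
Applying the two theorems in turn gives a complete class theorem.
\begin{corollary}\label{cor:complete}
For every learner $\hat d$ there is a residual weighted learner $\tilde d$ with $\Reg(\tilde d,\mu)\le\Reg(\hat d,c^2\mu)+o(\beta)$ for all $\mu\in\G$.
\end{corollary}
The learner $\hat d$ may fit the main effect and the treatment effect jointly, or use matching, cross-fitting or a Bayesian analysis. To first order, nothing is gained by letting the first stage see the treatments.

\subsection{Minimax regret}
Let $\mathfrak R=\inf_{\hat d}\sup_{\mu\in\G}\Reg(\hat d,\mu)$, where the infimum is over all learners.
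\begin{theorem}\label{thm:minimax}
We have
\[
\mathfrak R=\inf_\psi\sup_{\mu\in\G}\rho\big(N(\psi,\mu)\big)+o(\beta).
\]
Moreover, there is one residual rule $\psi^\star$, depending only on $\G$, the strata and $(\gamma,c_0,C_0)$, that attains the infimum up to $o(\beta)$ for every $\Delta$, $\mathcal D$ and $\nu$ satisfying the conditions.
\end{theorem}
For binary outcomes the worst main effect is simply $\mu=0$, and the substance lies in the two pointwise theorems. For Gaussian outcomes, Theorem \ref{thm:minimax} and (\ref{eq:df}) reduce the role of the main effect to a denoising problem. Write
\[
M(\G)=\inf_{\hat\mu}\sup_{\mu\in\G}\E_\mu\|\hat\mu-\mu\|^2 .
\]
In general the worst case can move the error from one stratum to another. When it cannot, the formula is explicit.
\begin{corollary}\label{cor:explicit}
Let the outcomes be Gaussian. Suppose that some fit satisfies
\[
\sup_{\mu\in\G}\sum_{i\in S_j}\E_\mu(\hat\mu_i-\mu_i)^2\le r_j\le(1-c_0)n_j\quad\text{for all }j,\qquad \sum_jr_j\le M(\G)+o(n).
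\]
Then $\mathfrak R=\rho(n_1-r_1,\dots,n_m-r_m)+o(\beta)$.
\end{corollary}

The next corollary shows that a direct search for the rule cannot avoid estimating the main effect. Let $c_*=\max_{t\ge0}2t\Phi(-t)\approx0.340$, where $\Phi$ is the standard normal distribution function.
\begin{corollary}\label{cor:iff}
Let the outcomes be Gaussian.
\begin{itemize}
\item[(a)] If $M(\G)=o(n)$, then $\mathfrak R=\rho(n_1,\dots,n_m)+o(\beta)$.
\item[(b)] Take $m=o(n)$ strata of equal size and equal $\nu$-mass, and $\beta=\sqrt{m/(c_0n)}$. Let $\Delta$ consist of all functions bounded by $\beta$ and constant on strata, and $\mathcal D$ of all rules constant on strata. Then $\rho(n_1,\dots,n_m)=c_*\sqrt{m/n}$, while
\[
\mathfrak R\ge(1-o(1))\,c_*\sqrt{\frac{m}{n-M(\G)}} .
\]
Thus the oracle regret is attainable here if and only if $M(\G)=o(n)$.
\end{itemize}
\end{corollary}

\section{Examples}
\textbf{Smooth treatment effects.} Suppose that $\delta$ depends on $p$ covariates in $[0,1]^p$, which lie on a regular grid in the trial and are uniform under $\nu$. Let $\Delta$ be the unit H\"older ball of exponent $s\le1$, restricted to $|\delta|\le\beta$, with $\beta$ a constant multiple of $n^{-s/(2s+p)}$. Take cubes of side $w$ as strata, where $w=o(\beta^{1/s})$ and $nw^p\beta\to\infty$. Such a $w$ exists because $n\beta^{p/s}\asymp\beta^{-2}$. Then (C1) and (C2) hold. If $\mathcal D$ contains all rules constant on strata, the usual Assouad construction gives $\rho\asymp\beta$ on $\K$. There is no restriction such as $s>p/2$, and the main effect may depend on any number of further covariates.

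\textbf{Linear main effects.} Let the outcomes be Gaussian and let $\G$ be a linear space, of dimension possibly proportional to $n$, with leverages $h_{ii}\le1-c_0$. Least squares is minimax, so Corollary \ref{cor:explicit} applies with $r_j=\sum_{i\in S_j}h_{ii}$. The linear main-effects fit of \citet{Zhou2017} is thus an optimal input to Theorem \ref{thm:upper}, for every $\Delta$ and $\mathcal D$.

\textbf{Bounded main effects.} Let the outcomes be Gaussian and $\G=[-b,b]^n$. Corollary \ref{cor:explicit} applies with $r_j=n_jr(b)$, where $r(b)$ is the minimax risk for one normal mean in $[-b,b]$. By \citet{Bickel1981}, $1-r(b)\sim\pi^2/b^2$ as $b\to\infty$. Compare residuals $t(R_i-g_i)$, where $g_i$ is computed from the other subjects. If the $\mu_i$ are independent and uniform on $\{-b,b\}$, their expected gain per subject is at most $2t-t^2(1+b^2)\le1/(1+b^2)$. Such cross-fitted residuals can therefore lose a factor approaching $\pi^2$ in effective sample size.

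\textbf{Binary outcomes.} Let $g_i\in(-1,1)$ be computed from the other subjects, and put $\psi_i=(R_i-g_i)/(1-g_i^2)$. Given $g_i$, the expected gain of subject $i$ is $f(g_i)+f'(g_i)(\mu_i-g_i)$, where $f(u)=1/(1-u^2)$. This is the oracle information $f(\mu_i)$ minus a Bregman divergence, which takes the place of squared error in (\ref{eq:df}).

\section{Discussion}
RWL separates the analysis of a trial into a blinded regression and a weighted decision problem. We have shown that this separation costs nothing to first order, even when the regression is inconsistent and the decision problem is nonparametric. The regression should be judged by its gain in each stratum, and it can be chosen before the class of rules.

The results have limits. They concern weak effects that vary little within strata. They do not cover rough effects, or the faster rates available under margin conditions. The constructions search exponentially long lists and the error terms decay slowly, so the theorems describe what is statistically possible and do not supply a practical algorithm. In particular, we do not claim that the smoothed ramp loss is an optimal second stage. Unequal randomization, counts and censored outcomes are not treated.

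\appendix
\section{Proofs}
\textbf{Conventions and standard facts.} Put
\[
\tau=\log(1/\gamma),\qquad\kappa=\tau^{-1/4},\qquad v=n\beta^2,\qquad H=\gamma n .
\]
By (C2), $m\le\gamma H$, $v\le\gamma H$, $H\ge1/\gamma$ and $\sum_j1/n_j\le\gamma^2v$. We take $n$ large. Constants $C$ depend only on $c_0$ and $C_0$. The symbol $\gamma^+$ denotes a quantity at most $C\gamma^{q}$ for an absolute $q>0$, so it absorbs powers of $\tau$. The conditions remain true if $\gamma$ is replaced by a larger null sequence.

The letter $T$ denotes a set of strata, and $G_T$, $N_T$, $\ip{\cdot}{\cdot}_T$ denote sums over $j\in T$. A residual rule is \emph{bounded} if it takes values in $[-\tau,\tau]^n$, and $[\psi]$ is $\psi$ clipped to this cube. Let $\K_0$ be the grid of $N\in\K$ with $N_j/n_j\in c_0+\tau^{-1}\mathbb Z$. Then $2^m(|\K_0|+1)\le e^H$. We write $D$ for Kullback--Leibler divergence.

\begin{itemize}
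\item[(F1)] Given $(\mu,\delta,R)$, the $A_i$ are independent. By Bayes' rule their means are $t_i=\tanh(\delta(x_i)e_i)$ for Gaussian outcomes and $t_i=\delta(x_i)e_i$ for binary outcomes. Since $|\tanh u-u|\le u^2$,
\[
|t_i|\le\beta|e_i|,\qquad|t_i-\delta_je_i|\le\gamma\beta(|e_i|+e_i^2)\quad(i\in S_j).
\]
\item[(F2)] The law of $(A,R)$ has divergence at most $Cv$ from $\Unif\otimes P_\mu$. The law of $R$ has divergence at most $\gamma^2v$ from $P_\mu$. Indeed, it equals $P_\mu$ for binary outcomes, and for Gaussian outcomes coordinate $i$ has $\chi^2$-divergence $\cosh(\delta(x_i)^2)-1\le\beta^4$.
\item[(F3)] For every $(\mu,\delta)$, $\E e_i^4\le C$ and $\E(|e_i|-\tau)_+^2\le\gamma$. Hence $\E G_T(\psi,e)^2\le C\tau^4n^2$ for bounded $\psi$.
\item[(F4)] For any laws $P,Q$ and event $F$, $P(F)\log(1/Q(F))\le D(P\|Q)+1$. Also $\E_Pf\le D(P\|Q)+\log\E_Q\exp(f)$.
\item[(F5)] Consider a dominated family, a compact metric action space, and a bounded loss that may depend on the observation and is lower semicontinuous in the action. The minimax risk over randomized rules equals the supremum of the Bayes risks over finitely supported priors. This is the minimax theorem of \citet{Fan1953} on the weakly compact convex set of Markov kernels; see \citet{Strasser1985}.
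\item[(F6)] If $\E_\mu G_T(\psi,e)\ge t$, then $P_\mu\{G_T([\psi],e)\ge t-2n/\tau\}\ge\tau^{-7}$.
\end{itemize}
To prove (F6), note that $([\psi]_i-e_i)^2\le(\psi_i-e_i)^2+(|e_i|-\tau)_+^2$. So $X=G_T([\psi],e)$ has mean at least $t-n/\tau$. By (F3) and the Cauchy--Schwarz inequality,
\[
n/\tau\le\E(X-\E X+n/\tau)_+\le C\tau^2n\,P_\mu(X\ge\E X-n/\tau)^{1/2}.
\]

The first lemma turns an exponentially small chance of success into an exponentially small chance of failure.

\begin{lemma}\label{lem:list}
Let $Y\sim\Nor(\theta,I)$, $0<a\le1$, $h\ge1$, $c_a=(1+a^2)^{-1}$ and $L\ge\exp(14h/a^2)$. Let $Z,Z_1,\dots,Z_L$ be standard normal vectors and $\omega_1,\dots,\omega_L$ identically distributed seeds, all independent of each other and of $Y$. Put
\[
Y_l=c_a(Y+aZ)+\sqrt{c_a}\,aZ_l,\qquad\tilde Y=Y-Z/a .
\]
Then $Y_l\sim\Nor(c_a\theta,I)$, and $\tilde Y\sim\Nor(\theta,(1+a^{-2})I)$ is independent of $(Y_l,\omega_l)_{l\le L}$. If $P\{(Y_1,\omega_1)\in F\}\ge e^{-h}$, then with probability at least $1-3e^{-h}$ some $(Y_l,\omega_l)$ lies in $F$.
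\end{lemma}
\begin{proof}
The distributional claims follow by computing covariances. The vector $Y'=\sqrt{c_a}(Y+aZ)$ has identity covariance, and $Y_l=\sqrt{c_a}(Y'+aZ_l)$. Let $f(y)=P\{(Y_1,\omega_1)\in F\mid Y'=y\}$ and $E=\{f\ge e^{-h}/2\}$. Then $P(Y'\in E)\ge e^{-h}/2$. Gaussian concentration \citep{Maurey1991} states that
\[
P(Y'\in E)\,P\{\mathrm{dist}(Y',E)\ge r\}\le e^{-r^2/4}.
\]
So $\mathrm{dist}(Y',E)<\sqrt{8h}$ except with probability $2e^{-h}$. The Cauchy--Schwarz inequality gives $f(y')^2\le f(y)\exp(\|y-y'\|^2/a^2)$. On this event, therefore, $f(Y')\ge\exp(-12h/a^2)$ and $(1-f(Y'))^L\le e^{-h}$.
\end{proof}

We will use the following \emph{conversion} from $\mathcal E(N')$ to $\mathcal E(N)$. Where $N_j'\ge N_j$, add noise. Where $N_j'<N_j$, take the precision-weighted average with an artificial $\Nor(0,1/(N_j-N_j'))$ observation. By data processing, the divergence of the output from $\mathcal E(N)$ exceeds that of the input from $\mathcal E(N')$ by at most $\beta^2\sum_j(N_j-N_j')_+$.

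\begin{lemma}\label{lem:oracle}
Let $N\in\K$, and let $O_\delta$ be the law of the observation in $\mathcal E(N)$.
\begin{itemize}
\item[(a)] There is a procedure whose expected regret is at most $\rho(N)+o(\beta)$ for every $\delta\in\Delta$ and every law $P$ of its input with $D(P\|O_\delta)\le\kappa v$.
\item[(b)] If $\sum_j(N_j-N_j')_+\le\kappa n$, then $\rho(N')\le\rho(N)+o(\beta)$.
\item[(c)] There is a finitely supported prior $\lambda$ on $\Delta$ with the following property. Let $Q_\delta$ be the output laws of any procedure in $\mathcal E(N)$, and let $P'_\delta$ be laws on $\mathcal D$ with $\int D(P'_\delta\|Q_\delta)\,\mathrm d\lambda\le\kappa v$. Then $\int\E_{P'_\delta}\ell(\delta,\cdot)\,\mathrm d\lambda\ge\rho(N)-o(\beta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\alpha=\kappa^{1/32}$. We claim that there is $c'\le1$, with $c'\to1$ and depending only on $(\alpha,v)$, for which the following holds. Every procedure $d$, with output laws $Q_\delta$, has a modification $d^\sharp$ such that
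\begin{equation}\label{eq:sharp}
\E_P\,\ell(\delta,d^\sharp)\le\E_{P'}\ell(\delta,\cdot)+o(\beta)
\end{equation}
for every $\delta\in\Delta$, every input law $P$ with $D(P\|O_\delta)\le\alpha^{16}v$, and every law $P'$ on $\mathcal D$ with $D(P'\|Q_{c'\delta})\le\alpha^{16}v$.

If $v\le\alpha^{-8}$, take $c'=1$ and $d^\sharp=d$, and apply Pinsker's inequality twice. Otherwise, standardize the observation to have mean $\theta_j=\sqrt{N_j}\,\delta_j$. Use Lemma \ref{lem:list} with $a=\alpha$, $h=\alpha^6v\ge\alpha^{-2}$ and the smallest allowed $L$, and put $c'=c_\alpha$. Let $d_l=d(Y_l,\omega_l)$, and let $d^\sharp$ be the $d_l$ with the largest score
\[
\sum_j\frac{\tilde Y_j}{\sqrt{N_j}}\int_{\mathcal X_j}d_l\,\mathrm d\nu .
\]
Under $O_\delta$ and given the list, this score is normal with mean $\int\delta d_l\,\mathrm d\nu+O(\gamma\beta)$ and variance at most $C/(\alpha^2n)$. Except with probability $e^{-h}$, all scores are within $C\alpha^{-2}\sqrt{h/n}=C\alpha\beta$ of their means.

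Let $r=\E_{P'}\ell(\delta,\cdot)\le2\beta$ and $F=\{\ell(\delta,\cdot)\le r+\alpha\beta\}$. Markov's inequality gives $P'(F)\ge\alpha/3$. By (F4),
\[
\log(1/Q_{c'\delta}(F))\le3\alpha^{-1}(\alpha^{16}v+1)\le6\alpha^7v\le h .
\]
By Lemma \ref{lem:list}, $\ell(\delta,d^\sharp)\le r+o(\beta)$ except with $O_\delta$-probability $4e^{-h}$. By (F4), the exceptional event has $P$-probability $O(\alpha^2)$. This proves (\ref{eq:sharp}).

For (a), take $d$ minimax up to $o(\beta)$ and $P'=Q_{c'\delta}$, and use $c'\delta\in\Delta$ and $\ell(c'\delta,\cdot)=c'\ell(\delta,\cdot)$. Part (b) follows from (a) and the conversion.

For (c), use (F5) to choose $\lambda_0$ with Bayes regret at least $\rho(N)-o(\beta)$. Let $\lambda$ be the law of $c'\delta$ for $\delta\sim\lambda_0$. Outside a set of $\lambda_0$-probability $\sqrt\kappa$, we have $D(P'_{c'\delta}\|Q_{c'\delta})\le\sqrt\kappa\,v=\alpha^{16}v$. Integrate (\ref{eq:sharp}) against $\lambda_0$, with $P=O_\delta$ and $P'=P'_{c'\delta}$.
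\end{proof}

From now on $a=\tau^{-2}$. The constant of Section 3 is $c=(1+a^2)^{-1}$ for Gaussian outcomes and $c=(1-2a)^2$ for binary outcomes. For a bounded rule $\psi$, call a pair $(T,t)$ \emph{reachable at $\mu$} if
\[
P_{c\mu}\big\{G_T(\psi,e(R,c\mu))\ge t\big\}\ge e^{-2H}.
\]

\begin{lemma}\label{lem:improve}
For every bounded rule $\psi$ there are a bounded rule $\psi^\sharp$ and a vector $\hat e$, both computed from $R$ and external randomness, with $\E\hat e_i^4\le C\tau^8$ under any law of $R$ and with the following property. For every $\mu\in\G$, except with $P_\mu$-probability $Ce^{-H}$,
\begin{itemize}
\item[(i)] $G_T(\psi^\sharp,e)\ge t-Cn/\tau$ for all pairs $(T,t)$ reachable at $\mu$;
\item[(ii)] $\sum_j|\ip{\psi^\sharp}{e-\hat e}_j|\le\gamma^+n$.
\end{itemize}
For $t=O(n)$, the inequality in (i) also holds with $\E_\mu G_T(\psi^\sharp,e)$ on the left.
\end{lemma}
\begin{proof}
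Let $h=2H$ and $L=\lceil\exp(\gamma^{1/3}n)\rceil$. We first construct $Y_1,\dots,Y_L$, each with law $P_{c\mu}$, and a vector $\hat e$. With $\psi_l=\psi(Y_l,\omega_l)$, they will have three properties.
\begin{enumerate}
\item Any event for $(Y_1,\omega_1)$ of probability at least $e^{-h}$ occurs for some $l$, except with probability $3e^{-h}$.
\item Except with probability $e^{-H}$, $\|e\|^2\le Cn$ and $\|e(Y_l,c\mu)-e\|_1\le Can$ for all $l$.
\item Given a $\sigma$-field that determines all the $\psi_l$, the coordinates of $e-\hat e$ are independent, centered and sub-Gaussian with parameter $C/a$.
\end{enumerate}

\emph{Gaussian outcomes.} Apply Lemma \ref{lem:list} to $R$ and put $\hat e=Z/a$, so that $e-\hat e=\tilde Y-\mu$. This gives 1 and 3. Also
\[
e(Y_l,c\mu)-e=(c-1)e+caZ+\sqrt c\,aZ_l .
\]
The vectors $e,Z,Z_l$ all have norm at most $2\sqrt n$, except with probability $(L+2)e^{-n/2}$. This gives 2.

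\emph{Binary outcomes.} Obtain $R'$ by flipping each coordinate of $R$ with probability $a$. Obtain each $Y_l$ from $R'$ in the same way, independently. For 1, repeat the proof of Lemma \ref{lem:list} with $R'$ in place of $Y'$. In Hamming distance, $P(R'\in E)P\{\mathrm{dist}(R',E)\ge r\}\le e^{-r^2/n}$ \citep[Proposition 2.1.1]{Talagrand1995}, and $f(y)\ge a^{\mathrm{dist}(y,y')}f(y')$. Thus, except with probability $2e^{-h}$,
\[
f(R')\ge\tfrac12e^{-h}a^{\sqrt{2hn}}\ge h/L .
\]
For 2, each of the $L+1$ rounds flips at most $2an$ coordinates, except with total probability $(L+1)e^{-an/3}$, and $e_i$ is bounded and Lipschitz in $\mu_i$. For 3, put $\hat e_i=(1-2a)R_i'/(2q_i)$, where $q_i=a$ if $R_i'\ne R_i$ and $q_i=1-a$ otherwise. Summing over the two values of $R_i$ gives
\[
\E_\mu[\hat e_i\,\mathbb I\{R_i'=r\}]=(1-2a)r/2=\E_\mu[e_i\,\mathbb I\{R_i'=r\}].
\]
So $e_i-\hat e_i$ is centered given $R'$, and it is bounded by $C/a$.

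\emph{Patching.} For each $T$ there is a largest reachable value $t_T$. Apply 1 to each of the $2^m\le e^H$ sets $T$, and then apply 2. Except with probability $4e^{-H}$, every $T$ has an $l$ with
\[
G_T(\psi_l,e)\ge t_T-C\tau an=t_T-Cn/\tau .
\]
By 3 and a union bound, except with probability $e^{-H}$,
\[
|\ip{\psi_l}{e-\hat e}_T|\le\zeta:=C\tau^3\gamma^{1/6}n\qquad\text{for all }l,T .
\]
Start with $\psi^\sharp=0$. While some $(l,T)$ has $G_T(\psi_l,\hat e)\ge G_T(\psi^\sharp,\hat e)+n/\tau$, replace $\psi^\sharp$ by $\psi_l$ on the strata in $T$. This terminates, because there are finitely many possible vectors and the total estimated gain increases.

After $k$ replacements, $\psi^\sharp$ is made of at most $k$ candidates, so $|\ip{\psi^\sharp}{e-\hat e}_T|\le k\zeta$ for every $T$. Its total estimated gain is at least $kn/\tau$, and its true gain is at most $\|e\|^2\le Cn$. Hence $k(n/\tau-2\zeta)\le Cn$, and $k\le C\tau$. Splitting the strata by the sign of $\ip{\psi^\sharp}{e-\hat e}_j$ gives (ii). At termination,
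\[
G_T(\psi^\sharp,e)\ge G_T(\psi_l,e)-n/\tau-2(k+1)\zeta\qquad\text{for all }l,T,
\]
which gives (i). The statement about expectations follows from (F3).
\end{proof}

For $\psi\in[-\tau,\tau]^n$, put $V_j=\ip{\psi}{\psi}_j$ and $\tilde V_j=V_j+n_j/\tau$. Let $\tilde U_j$ be $U_j=\ip{\psi}{A}_j$ plus independent $\Nor(0,n_j/\tau)$ noise.

\begin{lemma}\label{lem:clt}
Fix $\delta\in\Delta$, $e,z\in\mathbb R^n$ and $\psi\in[-\tau,\tau]^n$. Let the $A_i$ be independent with the means in (F1). The divergence of the law of $\tilde U$ from $\bigotimes_j\Nor(\delta_j\ip{\psi}{e-z}_j,\tilde V_j)$ is at most
\[
C\tau^3\beta^2\Big\{\Big(\sum_j|\ip{\psi}{z}_j|\Big)^{2/3}\Big(\sum_iz_i^4\Big)^{1/3}+\gamma^2\sum_i(1+e_i^4)\Big\}.
\]
\end{lemma}
\begin{proof}
Let $W_2$ be the quadratic Wasserstein distance. By convexity of $D$, the divergence is at most
\[
\sum_j\frac{\tau}{2n_j}W_2^2\big(U_j,\ \Nor(\delta_j\ip{\psi}{e-z}_j,V_j)\big).
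\]
For independent centered $X_i$, the squared distance from $\sum X_i$ to the normal law with the same variance is at most $C\sum\E X_i^4/\sum\E X_i^2$ \citep{Rio2009}. Here this is at most $C\tau^2$. Comparing the two normal laws, the $j$th squared distance is therefore at most a constant times
\[
\tau^2+|V_j-\mathrm{Var}\,U_j|+(\E U_j-\delta_j\ip{\psi}{e}_j)^2+\beta^2\ip{\psi}{z}_j^2 .
\]
By (F1), the second term is at most $\tau^2\beta^2\sum_{S_j}e_i^2$, and the third is at most $Cn_j\tau^2\gamma^2\beta^2\sum_{S_j}(1+e_i^4)$. For the first two terms, use $\sum_j1/n_j\le\gamma^2v$ and $1/n_j\le\gamma^2$. For the last, H\"older's inequality gives
\[
\sum_j\frac{\ip{\psi}{z}_j^2}{n_j}\le\Big(\sum_j|\ip{\psi}{z}_j|\Big)^{2/3}\Big(\tau^4\sum_iz_i^4\Big)^{1/3}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\emph{The learner.} Apply Lemma \ref{lem:improve} to the rule that uses $[\psi]$ or $[\psi^0]$ with equal probability. Form $\tilde U$, $V$ and $\tilde V$ from $\psi^\sharp$, and put
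\[
\hat B_j=\ip{\psi^\sharp}{\hat e}_j,\qquad N_j'=\hat B_j^2/\tilde V_j .
\]
Let $\hat N\in\K_0$ be the largest grid point with $\hat N_j\le\max(N_j',c_0n_j)$ for all $j$. Treat $(\tilde U_j/\hat B_j)_j$ as an observation from $\mathcal E(N')$, omitting strata with $\hat B_j=0$. Convert it to $\mathcal E(\hat N)$ and apply the procedure of Lemma \ref{lem:oracle}(a). This learner is residual weighted.

\emph{Its regret.} Fix $(\mu,\delta)$ and let $N=N(\psi,c\mu)$. Split any $T$ into the strata where the floor in (\ref{eq:N}) is active and the rest. Apply (F6) to $\psi^0$ on the first part and to $\psi$ on the second. For each part $T'$, the pair $(T',N_{T'}-2n/\tau)$ is reachable at $\mu$.

By (F2) and (F4), conclusions (i) and (ii) of Lemma \ref{lem:improve} hold with probability $1-o(1)$ in the actual trial. By Markov's inequality, so does $\sum_i(e_i^4+\hat e_i^4)\le\tau^9n$. Condition on $R$ and on the randomness used by $\psi^\sharp$ and $\hat e$, and suppose that these three statements hold.

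By (i), $\sum_j(N_j-G_j(\psi^\sharp,e))_+\le Cn/\tau$. Also
\[
N_j'\ge2\hat B_j-\tilde V_j=G_j(\psi^\sharp,\hat e)-n_j/\tau .
\]
With (ii), this gives $\sum_j(N_j-N_j')_+\le Cn/\tau$. Since $N\in\K$, it follows that
\[
\sum_j(\hat N_j-N_j')_+\le Cn/\tau,\qquad\sum_j(N_j-\hat N_j)_+\le Cn/\tau .
\]
The conditional law of $A$ is given by (F1). Lemma \ref{lem:clt} with $z=e-\hat e$ shows that the converted observation has divergence at most $\gamma^+v+Cv/\tau\le\kappa v$ from its law in $\mathcal E(\hat N)$. By Lemma \ref{lem:oracle}(a) and (b), the conditional regret is at most $\rho(\hat N)+o(\beta)\le\rho(N)+o(\beta)$. The exceptional event contributes $o(\beta)$.
\end{proof}

For the converse, call $N\in\K$ \emph{beatable on} $\mathcal H\subset\G$ if some bounded rule $\psi$ satisfies
\begin{equation}\label{eq:beat}
\sum_j\big(G_j(\psi,e)-N_j\big)_+\ge n/\sqrt\tau
\end{equation}
with $P_\mu$-probability at least $e^{-H}$ for every $\mu\in\mathcal H$. Every $N$ is beatable on the empty set.

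\begin{lemma}\label{lem:simulate}
If $N\in\K$ is not beatable on $\mathcal H$, then every learner satisfies
\[
\sup_{\mu\in\mathcal H}\Reg(\hat d,\mu)\ge\rho(N)-o(\beta).
\]
\end{lemma}
\begin{proof}
By (F5) there is a finitely supported prior $\Lambda$ on $\mathcal H$ under which, with $R\sim P_\mu$, every bounded rule satisfies (\ref{eq:beat}) with probability at most $2e^{-H}$. Take $\lambda$ from Lemma \ref{lem:oracle}(c). Draw $\mu\sim\Lambda$ and $\delta\sim\lambda$ independently, and run the trial. Let $P$ be the joint law, including the variables introduced below. We will simulate the trial from $\mathcal E(N)$ up to divergence $\kappa v$.

\emph{Step 1: side information.} Let $K=\lceil\gamma^{-1/2}\rceil$. Given $(\mu,R)$, draw independent copies $(\delta^k,A^k)_{k\le K}$ of $(\delta,A)$ from its conditional law. Starting with $W_0=R$, define
\[
\phi^k=\E(e\mid W_k),\qquad s_j^{k+1}=\mathrm{sign}\ip{[\phi^k]}{e-\phi^k}_j,\qquad W_{k+1}=(W_k,s^{k+1},\delta^{k+1},A^{k+1}),
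\]
where $\mathrm{sign}(0)=1$. The $\phi^k$ form a martingale and $\E\|e\|^2\le Cn$. So some fixed $k<K$ has
\[
\E\|\phi^{k+1}-\phi^k\|^2\le Cn/K .
\]
Put $W=W_k$ and $\psi=[\phi^k]$, and form $U,\tilde U,V,\tilde V$ from this $\psi$. By Jensen's inequality and (F3), $\E\|\phi^k-\psi\|^2\le\gamma n$.

The tuples $(e,W,\delta,A)$ and $(e,W,\delta^{k+1},A^{k+1})$ have the same law. The $\sigma$-field of $(W,\delta^{k+1},A^{k+1})$ lies between those of $W_k$ and $W_{k+1}$. Therefore
\begin{equation}\label{eq:pin}
\E\|\E(e\mid W,\delta,A)-\psi\|^2\le\gamma^+n .
\end{equation}
Since $s^{k+1}$ is part of $W_{k+1}$,
\[
\E\sum_j|\ip{\psi}{e-\phi^k}_j|=\E\sum_js_j^{k+1}\ip{\psi}{\phi^{k+1}-\phi^k}_j\le C\tau n/\sqrt K .
\]
Hence
\begin{equation}\label{eq:cal}
\E\sum_j|\ip{\psi}{e-\psi}_j|\le\gamma^+n .
\end{equation}

\emph{Step 2: the side information does not beat $N$.} Consider the reference law under which $\mu\sim\Lambda$, $R\sim P_\mu$, and the messages $(s^l,\delta^l,A^l)_{l\le k}$ are drawn from $\Unif\otimes\lambda\otimes\Unif$, independently of each other and of $(\mu,R)$. Under this law, a fixed version of $\psi(W)$ is a bounded residual rule. So (\ref{eq:beat}) has probability at most $2e^{-H}$.

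By the chain rule and (F2), the actual law of $(\mu,W)$ has divergence at most
\[
Cv+k(m\log2+Cv)\le C\gamma^{1/2}H
\]
from the reference law. By (F4), (\ref{eq:beat}) has $P$-probability at most $C\gamma^{1/2}$. Now $V_j=G_j(\psi,e)-2\ip{\psi}{e-\psi}_j$ and $\sum_jV_j\le\tau^2n$. With (\ref{eq:cal}), we obtain
\begin{equation}\label{eq:VN}
\E\sum_j(V_j-N_j)_+\le2n/\sqrt\tau .
\end{equation}

\emph{Step 3: the simulation.} Given $W$, let $M_\delta$ be the law of $(A,\tilde U)$ when the $A_i$ are independent with means $\tanh(\delta_j\psi_i)$, $i\in S_j$. Under $M_0$ the vector $A$ is uniform, and $\mathrm dM_\delta/\mathrm dM_0$ is proportional to $\exp(\sum_j\delta_jU_j)$. Define a law $Q$ of $(\delta,W,\tilde U,A)$ as follows.
\begin{enumerate}
\item Draw $\delta\sim\lambda$, and independently draw $W$ from its marginal law under $P$.
\item Draw independent $\tilde U_j\sim\Nor(\delta_j\min(V_j,N_j),\tilde V_j)$.
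\item Draw $A$ from $M_0(\cdot\mid\tilde U)$.
\end{enumerate}
Since $\min(V_j,N_j)^2/N_j\le\tilde V_j$, the second step can be carried out by rescaling an observation from $\mathcal E(N)$ and adding noise. Under $Q$, therefore, $\hat d(R,A)$ is the output of a procedure in $\mathcal E(N)$. By the chain rule, $D(P\|Q)=D_1+D_2+D_3$, with one expected conditional divergence for each step.

\emph{The first term.} The variables $W$ and $\delta$ are independent given $(\mu,R)$. By (F2), the mutual information satisfies
\[
D_1=I(\delta;W)\le I(\delta;R\mid\mu)\le\gamma^2v .
\]

\emph{The second term.} Given $(W,\delta)$, let $Q'=\bigotimes_j\Nor(\delta_jV_j,\tilde V_j)$, and let $Q''$ be the law in the second step. Given $(\mu,W,\delta)$, the law of $A$ is that in (F1). Convexity, Lemma \ref{lem:clt} with $z=e-\psi$, H\"older's inequality and (\ref{eq:cal}) give
\[
\E D(P_{\tilde U\mid W,\delta}\|Q')\le\gamma^+v .
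\]
For any law $P'$, (F4) with $f=\log(\mathrm dQ'/\mathrm dQ'')$ gives
\[
D(P'\|Q'')\le2D(P'\|Q')+\sum_j\frac{\delta_j^2(V_j-N_j)_+^2}{\tilde V_j}.
\]
The last sum is at most $\beta^2\sum_j(V_j-N_j)_+$. By (\ref{eq:VN}), $D_2\le\gamma^+v+2v/\sqrt\tau$.

\emph{The third term.} Write
\begin{equation}\label{eq:D3}
D_3=\E D\big(P_{A\mid W,\delta,\tilde U}\,\|\,M_\delta(\cdot\mid\tilde U)\big)+\E\log\frac{M_\delta(A\mid\tilde U)}{M_0(A\mid\tilde U)} .
\end{equation}
The laws $P$ and $M_\delta$ generate $\tilde U$ from $A$ in the same way. So the first summand is at most the expected divergence between their laws of $A$ given $(W,\delta)$. Apply the chain rule over $i$, and bound each divergence by the $\chi^2$-divergence, using $\beta\tau\le1/2$. The first summand is then at most
\[
2\sum_j\sum_{i\in S_j}\E\big\{\E(t_i\mid W,\delta,A_1,\dots,A_{i-1})-\tanh(\delta_j\psi_i)\big\}^2 .
\]
By (F1) and (F3), replacing $t_i$ by $\delta_je_i$ and $\tanh(\delta_j\psi_i)$ by $\delta_j\psi_i$ costs a constant factor and an additive $\gamma^+v$. Jensen's inequality and (\ref{eq:pin}) bound what remains by $\gamma^+v$.

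For the second summand in (\ref{eq:D3}), put $X=\sum_j\delta_j(\tilde U_j-U_j)$. Given $(W,\delta)$, this is centered normal with variance at most $v/\tau$, under both $P$ and $M_0$. By Jensen's inequality,
\[
\log\frac{M_\delta(A\mid\tilde U)}{M_0(A\mid\tilde U)}=-X-\log\E_{M_0}(e^{-X}\mid\tilde U)\le-X+\E_{M_0}(X\mid\tilde U).
\]
Again by Jensen's inequality, $\log\E_{M_0}\exp\{\sqrt\tau\,\E_{M_0}(X\mid\tilde U)\}\le v/2$. Also
\[
\E D(P_{A,\tilde U\mid W,\delta}\|M_0)\le\sum_i\E t_i^2\le Cv .
\]
By (F4), the second summand is at most $Cv/\sqrt\tau$.

Altogether, $D(P\|Q)\le Cv/\sqrt\tau\le\kappa v$. By data processing, Lemma \ref{lem:oracle}(c) applies to the laws of $\hat d$ given $\delta$. The Bayes regret of $\hat d$ under $\Lambda\otimes\lambda$ is therefore at least $\rho(N)-o(\beta)$.
\end{proof}

\begin{lemma}\label{lem:combine}
Suppose that each $N\in\K_0$ is beatable on a set $\mathcal H_N\subset\G$. Then there is a residual rule $\psi$ with the following properties for every $\mu\in\G$. If $N\in\K_0$ is obtained by rounding $N(\psi,\mu)$ down, then $c\mu\notin\mathcal H_N$. The floor in (\ref{eq:N}) changes $\sum_jN_j(\psi,\mu)$ by at most $Cn/\tau$.
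\end{lemma}
\begin{proof}
Take one beating rule for each $N\in\K_0$, together with $[\psi^0]$, and choose among these rules uniformly at random. Let $\psi$ be the result of applying Lemma \ref{lem:improve} to this mixture.

Suppose that $c\mu\in\mathcal H_N$. The left side of (\ref{eq:beat}) is a maximum over $2^m$ sets $T$, and $2^m(|\K_0|+1)\le e^H$. So for some $T$, the pair $(T,N_T+n/\sqrt\tau)$ is reachable at $\mu$ for the mixture. Hence
\[
\E_\mu G_T(\psi,e)\ge N_T+n/\sqrt\tau-Cn/\tau>N_T+n/\tau .
\]
This is impossible if $N$ is obtained by rounding $N(\psi,\mu)$ down.

For the last claim, let $T$ be the set of strata where the floor is active. By (C3), (F6) and Lemma \ref{lem:improve}, $\E_\mu G_T(\psi,e)\ge c_0\sum_{j\in T}n_j-Cn/\tau$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Write the error term of Lemma \ref{lem:simulate} as $\eta\beta$, with $0<\eta\to0$. For $N\in\K_0$, let
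\[
\mathcal H_N=\{\mu\in\G:\Reg(\hat d,\mu)\le\rho(N)-2\eta\beta\}.
\]
By Lemma \ref{lem:simulate}, $N$ is beatable on $\mathcal H_N$. Take $\psi$ from Lemma \ref{lem:combine}. For $\mu\in\G$, round $N(\psi,\mu)$ down to $N\in\K_0$. Then $c\mu\in\G\setminus\mathcal H_N$, so
\[
\Reg(\hat d,c\mu)>\rho(N)-2\eta\beta\ge\rho(N(\psi,\mu))-2\eta\beta .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
Let $\mathcal H_N=\G$ if $N$ is beatable on $\G$, and $\mathcal H_N=\emptyset$ otherwise. Let $\psi^\star$ be the rule of Lemma \ref{lem:combine}. Its construction does not involve $\Delta$, $\mathcal D$ or $\nu$. For each $\mu\in\G$ we have $c\mu\in\G$, so the grid point below $N(\psi^\star,\mu)$ is not beatable on $\G$. Lemma \ref{lem:simulate} gives
\[
\mathfrak R\ge\sup_{\mu\in\G}\rho(N(\psi^\star,\mu))-o(\beta).
\]
Theorem \ref{thm:upper} and $c\G\subset\G$ give $\mathfrak R\le\sup_{\mu\in\G}\rho(N(\psi,\mu))+o(\beta)$ for every $\psi$.
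\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:explicit}}
\begin{proof}
Put $N_j=n_j-r_j$. The upper bound follows from Theorem \ref{thm:upper} and (\ref{eq:df}). For the lower bound, enlarge $\gamma$ so that $\sum_jr_j\le M(\G)+n/\tau$. By Lemma \ref{lem:simulate}, it suffices to show that $N$ is not beatable on $\G$.

Suppose that it is. Apply Lemma \ref{lem:improve} to an equal mixture of the beating rule and $[R-\hat\mu]$. At each $\mu\in\G$, some pair $(T,N_T+n/\sqrt\tau)$ is reachable. By (F6), so is $(T^c,N_{T^c}-2n/\tau)$. The total expected gain of $\psi^\sharp$ is thus at least $\sum_jN_j+n/\sqrt\tau-Cn/\tau$ throughout $\G$. By (\ref{eq:df}), the fit $R-\psi^\sharp$ has maximum risk below $M(\G)$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:iff}}
\begin{proof}
(a) Every rule has $N_j(\psi,\mu)\le n_j$. A nearly minimax fit has $\sum_j(n_j-N_j(\psi,\mu))=o(n)$ uniformly on $\G$. Enlarge $\gamma$ so that this sum is at most $\kappa n$, and apply Lemma \ref{lem:oracle}(b) and Theorem \ref{thm:minimax}.

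(b) The oracle problem separates over strata. In each stratum, the sign of the observation is Bayes for every symmetric two-point prior. The maximum defining $c_*$ is attained at some $t<1$, and $\beta\sqrt{N_j}\ge1$ on $\K$. Hence, by Jensen's inequality,
\[
\rho(N)=\frac{c_*}{m}\sum_jN_j^{-1/2}\ge c_*\Big(m\Big/\sum_jN_j\Big)^{1/2}\qquad(N\in\K).
\]
For any learner, take $\psi$ from Theorem \ref{thm:lower}. By (\ref{eq:df}) and the statement about the floor, some $\mu\in\G$ has $\sum_jN_j(\psi,\mu)\le n-M(\G)+o(n)$. Since $n-M(\G)\ge c_0n$ by (C3), the bound follows.
\end{proof}

\end{document}
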